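# On the Bayesian price of frequentist safety in Bernoulli bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaufmann, Cappé and Garivier observed in simulations that the finite-horizon Gittins algorithm has a smaller mean regret than its competitors, and also that it is riskier. We ask how much mean performance must be given up to remove such a risk. Fix the number of Bernoulli arms and a prior with a continuous positive density on the closed parameter cube. The optimal Bayes risk at horizon $n$ is then asymptotic to $A\log^2 n$. Suppose that, under every parameter, the regret of a strategy exceeds $\sqrt n\log(1/\delta)$ with probability at most $\delta$. We prove that its Bayes risk lies at least $(A-o(1))\log^2(1/\delta)$ above the exact optimum, as $\delta\to0$, uniformly in $n\ge1/\delta$. This bound is attained when $1/n\le\delta\le1/\log n$. Both statements come from an integral formula that prices a whole tail constraint. Applied to Bayes-UCB (uniform prior, $c\ge5$), the formula shows that its Bayes risk $2A\log^2n$ can be lowered to $\frac32A\log^2n$, and no further, without worsening the exponents of its worst-case regret tail at the thresholds $n^\gamma$, $1/2<\gamma<1$.

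## 1 Two measures of a bandit strategy: Bayes risk and regret tail

An agent plays $n$ rounds with a fixed number $K\ge2$ of Bernoulli arms, whose means $\theta\in[0,1]^K$ are unknown. Given $\theta$, the arms carry independent i.i.d. reward sequences, and the $s$-th draw of an arm reveals the $s$-th term of its sequence. We write $\hat\mu_{j,s}$ for the average of the first $s$ rewards of arm $j$, and $N_t(j)$ for its number of draws after $t$ rounds. A strategy $\sigma$ may be randomized and may depend on $n$. With $\theta^*=\max_j\theta_j$ and $\Delta_j=\theta^*-\theta_j$, its regret is the random variable

$$L=\sum_j\Delta_jN_n(j).\tag{1}$$

Let $d$ be the Bernoulli Kullback-Leibler divergence. Kaufmann, Cappé and Garivier [7] introduced Bayes-UCB and showed that it meets the bound of Lai and Robbins [9]: $\limsup\mathbb E_\theta N_n(j)/\log n\le1/d(\theta_j,\theta^*)$ for suboptimal $j$. Since this constant is optimal, further improvement has to be measured in other ways.

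**The Bayes risk** Let the prior have a continuous, strictly positive density $p$ on $[0,1]^K$. The Bayes risk is $B(\sigma)=\int\mathbb E_\theta[L]\,p(\theta)\,d\theta$. Its minimum $B^*$ is attained by a dynamic programming strategy $\sigma^*$. For $i\ne j$, let $D_{ij}=\{\theta:\theta_i=\theta_j=\theta^*\}$. Equip this face with the measure $\nu$ that has density $p$ in the coordinates $(\theta_k)_{k\ne j}$, and put

$$A=\frac12\sum_{i\ne j}\int_{D_{ij}}\theta^*(1-\theta^*)\,d\nu,\tag{2}$$

where the sum is over ordered pairs. For the uniform prior, $A=\frac{K-1}{2(K+1)}$. The relation $B^*\sim A\log^2n$ goes back to Lai [8]; see also [6]. It is recovered below under our assumptions.

**The regret tail** We measure frequentist risk by

$$\tau_\sigma(x)=\sup_\theta\mathbb P_\theta(L>x).$$

In the experiments of [7], the finite-horizon Gittins algorithm (FH-Gittins) has the lowest mean regret, and is reported to be riskier than its frequentist competitors. Contrary to a statement in [7], it is not exactly Bayes-optimal [10], although it appears to be close [6].

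Regret tails were studied in [2, 12]. Fan and Glynn [3] found, at a fixed parameter, the sharp trade-off between the tail exponent and the coefficient of $\log n$. In particular, Lai-Robbins optimality forces tails close to $1/x$ at some parameters; see also [11]. Simchi-Levi, Zheng and Zhu [13] determined the best possible $\log\tau_\sigma$ under constraints on the order of the mean regret, up to constant factors. These results do not give the Bayes risk of a safe strategy. That risk is spread over all gaps between $n^{-1/2}$ and $1$, and depends on the exact tail exponent at each of these scales.

**What does safety cost?** Throughout, $\ell=\ell_n\to\infty$ and $\ell=O(\log n)$. A *profile* is a nonincreasing function $r=r_n:(0,\infty)\to[e^{-\ell},1]$. Minimizing $B(\sigma)$ subject to $\tau_\sigma\le r$ is a restricted Bayes problem in the spirit of Hodges and Lehmann [5]. Define

$$J(r)=4\int_{\sqrt n}^{n}\log_+\!\Big(\frac{n}{x^2\,r(x)}\Big)\frac{dx}{x}.\tag{3}$$

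Our main result is

$$\inf\{B(\sigma):\tau_\sigma\le r\}=B^*+A\,J(r)+o(\ell^2).\tag{4}$$

Section 2 proves the inequality $\ge$ for every profile. Section 3 proves the inequality $\le$ when $\ell\ge\log\log n$ and $r=1$ below $\ell\sqrt n$. To this order, a tail $n/x^2$ is free, and any factor gained over it is charged by its logarithm. Section 4 treats the two algorithms of [7].

In the lower bound $\ell$ may grow arbitrarily slowly, so $AJ(r)$ can be far smaller than the error in Lai's asymptotics. We therefore compare strategies directly, by exchanging the parts they play after a suitable stopping time.

**Conventions** In the proofs, $\eta\in(0,1/10)$ is fixed and $n$ is large. Positive constants $C,c_0$ may depend on $K$, $p$, $\eta$ and the constants in the hypotheses. Constants hidden in $O(\eta)$ do not depend on $\eta$. The vectors $e_j$ form the standard basis.

For a profile $r$, set
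$$\rho(s)=\log\frac1{r(n/\sqrt s)},\qquad h_r(s)=\max\{\log(n/s),\rho(s)\}.$$
Both functions are nonincreasing and nonnegative. The substitution $x=n/\sqrt s$ gives $J(r)\le\ell^2$ and

$$2\int_m^n h_r(s)\frac{ds}s=\log^2\frac nm+J(r)\qquad\text{for }1\le m\le\max(1,ne^{-\ell}).\tag{5}$$

Let $\Omega$ be the event that $|\hat\mu_{j,s}-\theta_j|\le\sqrt{2\log(n)/s}$ for all $j$ and $1\le s\le n$. Hoeffding's inequality gives $\mathbb P_\theta(\Omega^c)\le2Kn^{-3}$.

## 2 The lower bound: splicing strategies near a tie

**An index rule** We first need a good way of finishing a game. We use a KL-UCB rule [4] whose exploration depends on the number of draws, as in [8]. Underestimation of the best arm is handled as for MOSS [1].

Fix an integer $m\in[1,n]$ and put $\Lambda=\log(en/m)$. Let $h$ be nonincreasing on $[1,\infty)$, with
$$\log_+(n/s)\le h(s)\le\log_+(n/s)+C\Lambda,$$
and let $f(s)=h(s)+\log_+(m/s)$. The *index rule* draws an arm maximizing $U_{j,N_t(j)}$, where $U_{j,0}=1$ and

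$$U_{j,s}=\max\{q\in[\hat\mu_{j,s},1]:\ s\,d(\hat\mu_{j,s},q)\le(1+\eta)f(s)\}.$$

For $1\le a\le b$ and $z,G\ge0$, we have

$$\mathbb P_\theta\big(\exists s\in[a,b]:\ \hat\mu_{j,s}\le\theta_j-z,\ \ s\,d(\hat\mu_{j,s},\theta_j-z)\ge G\big)\le e^{-aG/b-2az^2}.\tag{6}$$

Indeed, $d(x,\theta_j)\ge d(x,\theta_j-z)+2z^2$ for $x\le\theta_j-z$. The event thus implies a downward deviation $d(\hat\mu_{j,s},\theta_j)\ge G/b+2z^2$ at some $s\ge a$, and the maximal Chernoff bound applies.

Let $Z_j=(\theta_j-\min_{s\le n}U_{j,s})_+$. Apply (6) on the blocks $[a,(1+\eta)a]$, where $a$ runs over the powers of $1+\eta$ in $[1,n]$. This gives

$$\mathbb P_\theta(Z_j>z)\le\sum_a\min\Big(1,\frac{2a}m\Big)e^{-h(2a)-2az^2},\qquad\sum_a\min\Big(1,\frac{2a}m\Big)\le C\Lambda.\tag{7}$$

Since $e^{-h(2a)}\le2a/n$, integration against $2z\,dz$ yields $n\,\mathbb E_\theta Z_j^2\le C\Lambda$.

Finally, put $w(\Delta)=\min(m\Delta,\log(n)/\Delta)$, with $w(0)=0$. Then $w\le\sqrt{m\log n}$ and $\int_0^1w\le C\log^2n$.

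**Lemma 1** *If a strategy obeys the index rule after a stopping time $T$, the Bayes risk it incurs after $T$ is at most*
$$(2A+O(\eta))\int_m^nh(s)\frac{ds}s+C\Lambda^{3/2}+C\,\mathbb E\Big[\mathbf 1_{T<n}\sum_{j:\,N_T(j)<m}w(\Delta_j)\Big].$$
*The last term may be omitted if $m\le\log^{12}n$.*

*Proof.* Let $i$ be the best arm and $X_{j,s}=\Delta_j\mathbf 1\{U_{j,s}\ge\theta^*-\eta\Delta_j\}$. A drawn arm has index at least $\theta^*-Z_i$. So the regret after $T$ is at most

$$\mathbf 1_{T<n}\sum_j\sum_{s=N_T(j)}^{n-1}X_{j,s}+n\sum_j\Delta_j\mathbf 1\{\eta\Delta_j<Z_i\}.$$

The law of $Z_i$ does not depend on $\theta_j$. Integrating over $\theta_j$ therefore bounds the expectation of the second term by $Cn\sup_\theta\mathbb E_\theta Z_i^2\le C\Lambda$.

Now fix $s\ge1$ and write $\Delta=\Delta_j$, $v=\theta^*(1-\theta^*)$. The event $\hat\mu_{j,s}>\theta_j+\eta\Delta$ contributes at most $C\int\Delta e^{-2s\eta^2\Delta^2}d\Delta\le C/s$ to $\mathbb EX_{j,s}$. Outside this event, use
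$$d(x,y)\ge\frac{(y-x)^2}{2\max_{t\in[x,y]}t(1-t)}.$$
It shows that $X_{j,s}\ne0$ implies
$$\Delta^2\le\xi\min(v+\Delta,1/4),\qquad\text{where }\xi=\frac{2(1+\eta)f(s)}{(1-2\eta)^2s}.$$
Hence $\mathbb EX_{j,s}\le C(1+f(s))/s$ for every $s\ge1$.

The same condition implies $\Delta\le\sqrt{\xi v}+\xi$. For $s\ge\log^{12}n$ we have $\xi\to0$ uniformly. Write the parameter as $\theta'-\Delta e_j$ with $\theta'\in D_{ij}$, integrate $\Delta\,d\Delta$, and use the uniform continuity of $p$. We get

$$\sum_j\mathbb EX_{j,s}\le\frac{(2A+O(\eta))f(s)+C}{s}\qquad(s\ge\log^{12}n).\tag{8}$$

For $s\ge m$ we have $f=h$, so the counts $s\ge\max(m,\log^{12}n)$ are covered by the first two terms of the lemma.

If $m\le\log^{12}n$, the remaining counts contribute $O(\log n\log\log n)\le C\Lambda^{3/2}$. Otherwise, note that $U_{j,s}\le\theta_j+C\sqrt{\log(n)/s}$ on $\Omega$. There $X_{j,s}\ne0$ forces $s\le C\log(n)/\Delta_j^2$, and so $\sum_{s<m}X_{j,s}\le Cw(\Delta_j)$. The event $\Omega^c$ contributes $o(1)$. ∎

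Taking $m=1$, $T=0$ and $h=\log_+(n/s)$ gives $B^*\le(A+o(1))\log^2n$.

**Splicing** Let $T_m$ be the first time at which two arms have at least $m$ draws each, with $T_m=n$ if this never happens. Let $F_m(\sigma)$ be the part of $B(\sigma)$ incurred after $T_m$.

**Lemma 2** *Suppose $B(\sigma)\le C\log^2n$, and let $T\le T_m$ be a stopping time of the run of $\sigma$. If $\sigma'$ follows $\sigma$ for $T$ rounds and the index rule afterwards, then*
$$B(\sigma')\le B(\sigma)-F_m(\sigma)+(2A+O(\eta))\int_m^nh(s)\frac{ds}s+C\Lambda^{3/2}+C\,\mathbb E\Big[\mathbf 1_{T<T_m}\sum_jw(\Delta_j)\Big].$$
*The last term may be omitted if $m\le\log^{12}n$.*

*Proof.* The first $T$ rounds cost at most $B(\sigma)-F_m(\sigma)$. It remains to bound the last term of Lemma 1 on $\{T=T_m<n\}$ when $m>\log^{12}n$.

On this event, if $N_T(j)<m$, two other arms have at least $m$ draws. Almost surely one of them, say $k$, is suboptimal. Either $0<\Delta_k\le m^{-1/4}$, or the regret $L$ of $\sigma$ is at least $m^{3/4}$. The contribution of $j$ is therefore at most a constant times
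$$\sum_{k\ne j}\mathbb E\big[w(\Delta_j)\mathbf 1\{0<\Delta_k\le m^{-1/4}\}\big]+\sqrt{m\log n}\,\frac{B(\sigma)}{m^{3/4}}\le Cm^{-1/4}\log^3n\le C.$$
For the first sum, note that the integrand vanishes unless $j$, $k$ and the best arm are distinct, and integrate over $\theta_j$ and $\theta_k$. ∎

Take $T=T_m$ and $h=\log_+(n/s)$, and use $B(\sigma')\ge B^*$. Uniformly in $1\le m\le n$, we obtain

$$F_m(\sigma)\le B(\sigma)-B^*+(A+O(\eta))\log^2\frac nm+C\log^{3/2}\frac{en}m.\tag{9}$$

**Good strategies do not neglect a tied arm** Suppose that

$$B(\sigma)\le B^*+A\ell^2.\tag{10}$$

Put $H(s)=\ell^2+\log^2(en/s)$. Then $B(\sigma)\le CH(1)$, and (9) gives $F_s(\sigma)\le CH(s)$ for every $s\le n$. This local bound is what will make the result uniform in the horizon.

Let $D'_{ij}=D_{ij}\cap\{\eta\le\theta^*\le1-\eta\}$. Let $V_j(M)$ count the rounds in which an arm other than $j$ is drawn while $j$ has fewer than $M$ draws.

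**Lemma 3** *Under (10), for $1\le M\le n$, $|u|\le\eta/(2\sqrt M)$ and $y>0$,*
$$\int_{D'_{ij}}\mathbb P_{\theta+ue_j}\big(V_j(M)\ge y\big)\,d\nu\le C\Big(\frac{MH(M)}y\Big)^{1-\eta}.$$

*Proof.* For each power of two $s\le M$, let $V^{(s)}$ count the draws of other arms while the count of $j$ lies in $[s,2s)$. For $s=1$, use the interval $[0,2)$. Then $V_j(M)\le\sum_sV^{(s)}$.

Under $\theta+u'e_j$ with $u'>0$, each such draw costs at least $u'$. For $s\ge2$, all but at most $Ks$ of them occur after $T_s$. Integrate over $\theta\in D'_{ij}$ and $u'\in[\eta/(4\sqrt s),\eta/(2\sqrt s)]$. Use $F_s(\sigma)\le CH(s)$, or $B(\sigma)\le CH(1)$ if $s=1$. It follows that some $u_s$ in this interval satisfies
$$\int_{D'_{ij}}\mathbb E_{\theta+u_se_j}V^{(s)}\,d\nu\le CsH(s).$$

The variable $V^{(s)}$ depends on the sequence of arm $j$ only through its first $2s$ terms. The means $\theta^*+u$ and $\theta^*+u_s$ lie in $[\eta/2,1-\eta/2]$ and differ by at most $\eta/\sqrt s$. The likelihood ratio of these $2s$ terms thus has a moment of order $1/\eta$ at most $(1+C/s)^{2s}\le C$. By the inequalities of Hölder and Markov,
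$$\int_{D'_{ij}}\mathbb P_{\theta+ue_j}(V^{(s)}\ge y_s)\,d\nu\le C\big(sH(s)/y_s\big)^{1-\eta}.$$
Choose $y_s=\frac y4\sqrt{s/M}$, so that $\sum_sy_s<y$. Summing over $s$, with $H(s)\le H(M)(1+\log(M/s))^2$, proves the lemma. ∎

**The cost of the $s$-th draw** The next step is the change of measure of [8, 9], integrated along the faces.

**Lemma 4** *Let $\sigma$ be any strategy and $u=\eta/(2\sqrt s)$. Suppose that, for all $i\ne j$,*
$$\int_{D'_{ij}}\mathbb P_{\theta+ue_j}(N_n(j)<s)\,d\nu\le Ce^{-(1-2\eta)G}.\tag{11}$$
*If $G$ and $s/G$ are large enough, then*
$$\sum_{i\ne j}\int_{D'_{ij}}\int_0^{\sqrt{G/s}}\Delta\,\mathbb P_{\theta-\Delta e_j}(N_n(j)\ge s)\,d\Delta\,d\nu\ge(2A-O(\eta))\frac Gs.$$

*Proof.* Put $v=\theta^*(1-\theta^*)$ and restrict to $\Delta^2\le2v(1-4\eta)G/s$. Consider the log-likelihood ratio of the first $s$ rewards of arm $j$, for the mean $\theta^*-\Delta$ against $\theta^*+u$. Under the former, its variance is at most $CG$ and its expectation is
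$$(1+o(1))\frac{s(\Delta+u)^2}{2v}\le(1-4\eta+o(1))G.$$
By Chebyshev's inequality it exceeds $(1-3\eta)G$ with probability at most $C/G$. The event $\{N_n(j)<s\}$ involves no later reward of $j$, so
$$\mathbb P_{\theta-\Delta e_j}(N_n(j)<s)\le C/G+e^{(1-3\eta)G}\,\mathbb P_{\theta+ue_j}(N_n(j)<s).$$
By (11), the integral of the right side against $\Delta\,d\Delta\,d\nu$ is $o(G/s)$. The integral of $\Delta\,d\Delta$ over the restricted range is $v(1-4\eta)G/s$. Now use (2). ∎

Since $p(\theta-\Delta e_j)/p(\theta)\to1$ uniformly, the sum in Lemma 4 is, up to a factor $1+o(1)$, a part of the Bayes risk due to $s$-th draws. We now check that these draws take place after $T_m$.

**Lemma 5** *Assume (10), $\tau_\sigma\le r$ and $\log(en/m)=O(\ell)$. Then*
$$F_m(\sigma)\ge2A\int_m^nh_r(s)\frac{ds}s-o(\ell^2).$$

*Proof.* Take an integer $s\in[me^{\eta\ell},ne^{-\eta\ell}]$. Set $s'=16s/\eta^2$, $G=h_r(s')$ and $u=\eta/(2\sqrt s)$. Then $\eta\ell-C\le G=O(\ell)$ and $s/G\to\infty$, uniformly in $s$.

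Under $\theta+ue_j$ with $\theta\in D'_{ij}$, the event $N_n(j)<s$ has two consequences.

- It implies $L>un/2=n/\sqrt{s'}$, so its probability is at most $e^{-\rho(s')}$.
- It implies $V_j(s)\ge n/2$. Since $H(s)=O(\ell^2)$ and $n/s\ge e^{\eta\ell}$, Lemma 3 bounds its integrated probability by $C(s/n)^{1-2\eta}$.

Together these give (11), so Lemma 4 applies.

If $N_n(j)\ge s$ and $V_i(m)<s$, the $s$-th draw of $j$ occurs after $T_m$. To control $V_i(m)$, fix $\Delta\le\sqrt{G/s}$, which is less than $\eta/(2\sqrt m)$, and write
$$\theta-\Delta e_j=\theta'+\Delta e_i,\qquad\theta'=\theta-\Delta(e_i+e_j).$$
We have $\theta'\in D'_{ij}$ except on a set of $\nu$-measure at most $C\Delta$. The translation changes $\nu$ by a bounded factor. Lemma 3, with $i$ and $j$ exchanged, therefore gives
$$\int_{D'_{ij}}\mathbb P_{\theta-\Delta e_j}(V_i(m)\ge s)\,d\nu\le C\Delta+C\big(mH(m)/s\big)^{1-\eta}=o(1).$$

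So the $s$-th draws contribute at least $(2A-O(\eta))h_r(s')/s$ to $F_m(\sigma)$. Sum over $s$. As $h_r=O(\ell)$ on $[m,\infty)$, trimming the range costs $O(\eta)\ell^2$. Passing from $s'$ to $s$, and from the sum to the integral, costs at most $C\ell$. Finally let $\eta\to0$. ∎

With $\sigma=\sigma^*$, $r\equiv1$, $m=1$ and $\ell=\log n$, this completes the proof that $B^*\sim A\log^2n$. The lower bound in (4) also follows.

**Theorem 1** *Let $\ell\to\infty$ with $\ell=O(\log n)$, and let $r$ be a profile. Every strategy with $\tau_\sigma\le r$ satisfies*
$$B(\sigma)\ge B^*+A\,J(r)-o(\ell^2).$$

*Proof.* Since $J(r)\le\ell^2$, we may assume (10). Take $m=\max(1,\lfloor ne^{-\ell}\rfloor)$. Lemma 5 and (5) give
$$F_m(\sigma)\ge A\log^2(n/m)+AJ(r)-o(\ell^2).$$
Compare with (9) and let $\eta\to0$. ∎

## 3 A matching strategy: Bayes-optimal play with two alarms

To come within $o(\ell^2)$ of Theorem 1, we follow $\sigma^*$ itself until two arms prove hard to separate, and then switch to a more cautious index rule. During the first phase we monitor an observable bound on the regret, much as a budget is monitored in conservative bandits [14]. No structural property of $\sigma^*$ is needed.

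**Posterior tails** Let $\Pi_{j,s}$ be the posterior of arm $j$ under the *uniform* prior, after $s$ draws with $S$ successes. Its mean is $b_{j,s}=(S+1)/(s+2)$. For $0<u<1$, put $y=s\,d(\hat\mu_{j,s},u)$ if $\hat\mu_{j,s}<u$, and $y=0$ if $\hat\mu_{j,s}\ge u$ or $s=0$. Then

$$c_0(1-u)\frac{e^{-y}}{\sqrt{1+y}}\le\Pi_{j,s}([u,1])\le e^{-y}.\tag{12}$$

As in [7], the middle term equals $\mathbb P(\mathrm{Bin}(s+1,u)\le S)$. It therefore lies between $(1-u)P$ and $P$, where $P=\mathbb P(\mathrm{Bin}(s,u)\le S)$. Chernoff's bound gives $P\le e^{-y}$. For $0<S<s$, Zubkov and Serov [15] prove that
$$P\ge\Phi\Big(\operatorname{sgn}(S/s-u)\sqrt{2s\,d(S/s,u)}\Big),$$
where $\Phi$ is the normal distribution function. Hence $P\ge c_0e^{-y}/\sqrt{1+y}$. This last inequality is immediate for $S\in\{0,s\}$.

**The strategy** Assume $\ell\ge\log\log n$, that is, $\log n\le e^\ell$. Set
$$m=\max(1,\lfloor ne^{-24\ell}\rfloor),\qquad h(s)=h_r\Big(\frac s{4\ell}\Big)+2\log\ell,\qquad\varepsilon=\frac1{\log^2n}.$$
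Here $\Lambda$ is of the same order as $\ell$, so $h$ meets the conditions of Section 2. Define $\bar u_{j,0}=1-\varepsilon$ and
$$\bar u_{j,s}=\min\big(1-\varepsilon,\ \max\{q\in[\hat\mu_{j,s},1]:s\,d(\hat\mu_{j,s},q)\le6\ell\}\big).$$
The *shortfall* of a round in which arm $j$ is drawn is $\max_{k\ne j}(\bar u_k-b_j)_+$, evaluated at the counts preceding that round. Two alarms are checked after each round.

1. The sum of the shortfalls has reached $\sqrt n$.
2. Some arm has just received its $\lceil\sqrt n\rceil$-th draw and has empirical mean at least $1-3\varepsilon$.

Let $T$ be the minimum of $T_m$ and the time of the first alarm. The strategy $\sigma'$ follows $\sigma^*$ for $T$ rounds and the index rule afterwards.

**Theorem 2** *Let $\log\log n\le\ell=O(\log n)$, and let $r$ be a profile equal to $1$ on $(0,\ell\sqrt n)$. If $\eta=\eta_n\to0$ slowly enough, then $\tau_{\sigma'}\le r$ for all large $n$, and*
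$$B(\sigma')\le B^*+A\,J(r)+o(\ell^2).$$

*Proof.* It suffices to treat a fixed $\eta$ and allow an additional error $O(\eta)\ell^2$.

*The tail.* Fix any $\theta$ and a best arm $i$. Let $\Omega_1$ be the event that $s\,d(\hat\mu_{j,s},\theta_j)\le6\ell$ for all $j$ and $1\le s\le n$. Apply (6) and its mirror image on dyadic blocks:
$$\mathbb P_\theta(\Omega_1^c)\le Ce^{-3\ell}\log n\le e^{-\ell}/2.$$
On $\Omega_1$ we have $|\hat\mu_{j,s}-\theta_j|\le\sqrt{3\ell/s}$, and $\bar u_i\ge\theta^\circ:=\min(\theta^*,1-\varepsilon)$ at all counts.

If $j\ne i$ is drawn in one of the first $T$ rounds, then $(\theta^\circ-\theta_j)_+$ is at most the shortfall plus $|b_j-\theta_j|$. The shortfalls sum to at most $\sqrt n+1$, and the other terms to at most $C\sqrt{n\ell}$. For arms with $\theta_j<1-2\varepsilon$ we have $\Delta_j\le2(\theta^\circ-\theta_j)$. Every other arm receives at most $\lceil\sqrt n\rceil$ draws by time $T$, because of the second alarm. So the first $T$ rounds cost at most $C\sqrt{n\ell}$.

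After $T$, a draw of $j$ at count $s\ge1$ costs at most
$$Z_i+U_{j,s}-\theta_j\le Z_i+C\sqrt{(\ell+\log(n/s))/s}.$$
Hence $L\le C\sqrt{n\ell}+nZ_i$ on $\Omega_1$. For $x\ge\ell\sqrt n$, the event $\Omega_1\cap\{L>x\}$ thus implies $Z_i>z:=x/(2n)$.

In each term of (7), either $2az^2\ge\ell$, or $2a/(4\ell)<n^2/x^2$. In both cases $e^{-h(2a)-2az^2}\le r(x)/\ell^2$. Consequently
$$\mathbb P_\theta(L>x)\le e^{-\ell}/2+C\Lambda\,r(x)/\ell^2\le r(x).$$

*The Bayes risk.* We apply Lemma 2 to $\sigma^*$, and first show that its last term is bounded. We may assume $m>\log^{12}n$, so that $m\le ne^{-24\ell}$.

By (12), $\Pi_{k,s}([\bar u_{k,s},1])\ge e^{-9\ell}$ at every state. Under the uniform prior the arms are independent given the history. The conditional expected regret of drawing $j$ is therefore at least
$$\mathbb E\big[(\theta_k-\theta_j)\mathbf 1\{\theta_k\ge\bar u_k\}\mid\text{history}\big]\ge e^{-9\ell}(\bar u_k-b_j)$$
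whenever $k\ne j$ and $\bar u_k\ge b_j$. As $p$ is bounded above and below, the expected total shortfall of $\sigma^*$ is at most $Ce^{9\ell}\log^2n$. By Markov's inequality, the first alarm contributes at most
$$C\sqrt{m\log n}\;\frac{e^{9\ell}\log^2n}{\sqrt n}\le Ce^{-\ell/2}.$$
On $\Omega$, the second alarm implies $\theta^*\ge1-4\varepsilon$. It thus contributes at most $C\varepsilon\int_0^1w+o(1)\le C$.

Lemma 5 with $r\equiv1$ gives $F_m(\sigma^*)\ge A\log^2(n/m)-o(\ell^2)$. By (5),
$$2\int_m^nh(s)\frac{ds}s\le\log^2(n/m)+J(r)+O(\ell\log\ell).$$
Inserting these estimates in Lemma 2 completes the proof. ∎

**A single confidence level** Let $r$ equal $1$ below $y\sqrt n$ and $e^{-\ell}$ from there on, with $1\le y\le e^{\ell/2}\le\sqrt n$. Then $J(r)=(\ell-2\log y)^2$.

**Corollary 1** *(a) Let $\delta\to0$ and $n\ge1/\delta$. If $\mathbb P_\theta\big(L>\sqrt n\log(1/\delta)\big)\le\delta$ for every $\theta$, then*
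$$B(\sigma)-B^*\ge(A-o(1))\log^2(1/\delta).$$
*When also $\delta\le1/\log n$, some strategy meeting the constraint has $B(\sigma)-B^*\sim A\log^2(1/\delta)$.*

*(b) Let $y\to\infty$ with $y\le n^a$ for a fixed $a<1/2$. If $B(\sigma)-B^*=o(\log^2y)$, then $\tau_\sigma(y\sqrt n)\ge y^{-2-o(1)}$. In particular, this holds for $\sigma^*$.*

*Proof.* For (a), take $\ell=y=\log(1/\delta)$ in Theorems 1 and 2. For (b), suppose that $\tau_\sigma(y\sqrt n)\le y^{-2-\beta}$ along a subsequence, for some small $\beta>0$. Theorem 1 with $\ell=(2+\beta)\log y$ gives an excess risk of at least $(A\beta^2-o(1))\log^2y$, a contradiction. ∎

## 4 Bayes-UCB, FH-Gittins and conclusions

**How far Bayes-UCB can be improved** In round $t$, Bayes-UCB maximizes the quantile $q_{j,s}(t)$ of order $1-\alpha_t$ of $\Pi_{j,s}$. Here $s$ is the current count of arm $j$, $\alpha_t=1/(t\log^cn)$, and $c\ge5$ is fixed. Its Bayes risk is still evaluated under $p$.

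Part (a) of the next theorem locates the algorithm. The factor two is what Lai's computation suggests for an exploration rate $\log n$; see [6] for a discussion of the Bayes risk of such rules. The lower bound on its tail follows the mechanism of [3]. Parts (b) and (c) give the exact room for improvement.

**Theorem 3** *(a) Bayes-UCB has $B\sim2A\log^2n$, and $\tau(n^\gamma)=n^{-\gamma+o(1)}$ for each $\gamma\in(1/2,1)$.*

*(b) If $\tau_\sigma(n^\gamma)\le n^{-\gamma+o(1)}$ for each $\gamma\in(1/2,1)$, then $B(\sigma)\ge(\frac32A-o(1))\log^2n$.*

*(c) Use the index rule from the first round, with $m=1$, $h(s)=\log_+(n/\sqrt s)+4\log\log n$ and $\eta_n\to0$ slowly enough. It has $B\sim\frac32A\log^2n$ and meets the Lai-Robbins bound. For large $n$, it satisfies $\tau(x)\le1/x$ for all $x\ge\sqrt n\log n$.*

*Proof of (a).* By (12), $q_{j,s}(t)$ is at most the index $U_{j,s}$ built from $m=1$ and $h\equiv\log n$. Put $Z_j(t)=(\theta_j-\min_{s\le n}q_{j,s}(t))_+$, which is nonincreasing in $t$. We claim that, for $z\ge0$,

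$$\mathbb P_\theta(Z_j(t)>z)\le\frac1{(1-\theta_j+z)\,t\log n}.\tag{13}$$

Let $u=\theta_j-z$ and $G=\log\big((1-u)t\log^{c-1}n\big)$. We may assume $u>0$ and $G>0$, and then $G\le2\log n$. By (12), $q_{j,s}(t)<u$ forces $\hat\mu_{j,s}<u$ and $s\,d(\hat\mu_{j,s},u)\ge G$. Apply (6) on $O(\log^2n)$ blocks of ratio $1+1/\log n$. Each contributes at most $e^{2-G}$, and (13) follows because $c\ge5$.

*Upper bound on $B$.* By (13), $\sum_t\mathbb E_\theta Z_j(t)^2\le\sum_t2/(t\log n)\le C$. Repeat the proof of Lemma 1, using $Z_i(t)$ in round $t$. It gives $B\le(2A+O(\eta))\log^2n$.

*Lower bound on $B$.* Let $n^\eta\le s\le n^{1-\eta}$ and consider the parameter $\theta+ue_j$ of Lemma 4. If $N_n(j)<s$, some other arm has at least $n/K$ draws. On $\Omega$, its index at its last draw is at most $\theta^*+C\sqrt{\log(n)/n}<\theta^*+u$. So $Z_j(\lceil n/K\rceil)>0$, which has probability at most $C/n$ by (13). Thus (11) holds with $G=\log n$. Summing Lemma 4 over $s$ gives $B\ge(2A-O(\eta))\log^2n$.

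*Upper bound on $\tau$.* Let $x=n^\gamma$ and let $i$ be a best arm. An arm with $\Delta_j\le x/(Kn)$ costs at most $x/K$. For any other arm, put $t_j=\lceil x/(2K\Delta_j)\rceil$. Its draws before round $t_j$ cost at most $x/(2K)$. On $\Omega\cap\{Z_i(t_j)\le\Delta_j/2\}$, its later draws cost at most $C\log(n)/\Delta_j\le x/(2K)$. By (13), $\tau(x)\le C/x$.

*Lower bound on $\tau$.* Take $\theta_1=1/2$, all other means equal to $1/2-\eta$, and $u=1/2-2\eta$. With probability at least $c_0$, the empirical means of the other arms never fall below $u$. Their indices then always exceed $u$, by (12).

Let $t_0=\lceil2x/\eta\rceil$, and let $k$ be the least integer with $(1-u)^{k+1}\le\alpha_{t_0}$. If in addition the first $k$ rewards of arm 1 are zeros, it has at most $k=O(\log n)$ draws by round $t_0$, and $L>x$. Hence $\tau(x)\ge c_02^{-k}\ge n^{-\gamma-O(\eta)}$. Letting $\eta\to0$ proves (a).

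*Proof of (b).* Fix an integer $k\ge2$ and put $\gamma_i=\frac12+\frac i{2k}$ for $0<i<k$. Let $r(x)=n^{1/k-\gamma_i}$ for the largest $i$ with $n^{\gamma_i}\le x$, and $r(x)=1$ if there is none. For large $n$, $\tau_\sigma\le r$. As $k\to\infty$,
$$J(r)/\log^2n\to4\int_{1/2}^1(1-\gamma)\,d\gamma=\tfrac12.$$
Apply Theorem 1 with $\ell=\log n$, and use $B^*\sim A\log^2n$.

*Proof of (c).* Take $\ell=\log n$ and $r(x)=1/\min(x,n)$ for $x\ge\ell\sqrt n$, with $r=1$ below. The present $h$ dominates the one of Section 3 and is $O(\ell)$. The tail argument of Theorem 2 therefore applies with $T=0$.

Since $2\int_1^nh(s)\,ds/s\sim\frac32\log^2n$, Lemma 1 and (b) give the Bayes risk.

Finally, fix $\theta$, a suboptimal arm $j$ and $0<z<\Delta_j/2$. Then
$$\mathbb E_\theta N_n(j)\le1+\frac{(1+\eta_n)h(1)}{d(\theta_j+z,\theta^*-z)}+\sum_{s\ge1}e^{-2sz^2}+n\,\mathbb P_\theta(Z_i>z).$$
By (7), the last term is at most $\sum_a2ae^{-2az^2}=O_z(1/\eta_n)$. This is $o(\log n)$ if $\eta_n\ge1/\log\log n$. Divide by $\log n$, let $n\to\infty$, and then let $z\to0$. ∎

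**The risk taken by FH-Gittins** Let $b_t$ be the posterior mean of an arm after $t$ further draws. With $M$ rounds left, its finite-horizon Gittins index is the maximum of $\mathbb E\big[\sum_{0\le t<\zeta}b_t\big]/\mathbb E\zeta$ over stopping times $1\le\zeta\le M$. In particular it is at least $b_0$. Since FH-Gittins differs from $\sigma^*$, we treat its tail directly.

**Proposition 1** *For each $\gamma\in(1/2,1)$, FH-Gittins with uniform priors has $\tau(n^\gamma)\ge n^{1-2\gamma-o(1)}$.*

*Proof.* Put
$$s=\lfloor n^{2-2\gamma}\rfloor,\quad G=\log(n/s),\quad\lambda=\tfrac12-G^{1/4}/\sqrt s,\quad\kappa=(1+\eta)\sqrt{G/(2s)}.$$

We first show that an arm with $s$ draws and empirical mean at most $\frac12-\kappa$ has index below $\lambda$ for every $M\le n$. Let $k=\lfloor s/\log^2n\rfloor$. The martingale $b_t$ has increments bounded by $1/s$. By Azuma's maximal inequality, $\max_{t\le k}b_t\le b_0+s^{-1/2}$ except with probability $e^{-(\log^2n)/2}$.

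On this event, $b_t-\lambda\le-(1-o(1))\kappa$ for $t\le k$. By (12) and Pinsker's inequality, the posterior expectation of $(\theta_j-\lambda)_+$ after these $k$ draws is then at most $e^{-(1+\eta)G}/\sqrt s$. All later draws together thus gain at most $\sqrt s\,e^{-\eta G}=o(k\kappa)$ over $\lambda$ in conditional expectation. Considering $\zeta\le k$ and $\zeta>k$ separately, we get
$$\mathbb E\sum_{t<\zeta}(b_t-\lambda)\le-\kappa/2+2ne^{-(\log^2n)/2}<0.$$

Next let $s_1=\lfloor\eta s\rfloor$ and set all means to $1/2$. Some arm $j$ is, with probability at least $1/2$, not the first to reach $s_1$ draws. Let $E$ be the intersection of this event with the following two:

- $\hat\mu_{j,s_1}\le\frac12+G^{1/4}/\sqrt s$;
- every other arm has posterior mean above $\lambda$ at all counts from $s_1$ on.

By the maximal Hoeffding bound, $E$ has probability at least $1/3$. It involves only the first $s_1$ rewards of $j$.

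Raise $\theta_j$ to $\frac12+2/\sqrt s$. The likelihood ratio of those rewards has a bounded second moment, so $E$ keeps probability at least $c_0$ by Cauchy-Schwarz. Independently of $E$, the next $s-s_1$ rewards of $j$ average at most $\frac12-(1+2\eta)\kappa$ with probability at least $e^{-(1+O(\eta))G}$, by the binomial bound in Section 3.

When both events occur, $\hat\mu_{j,s}\le\frac12-\kappa$. If $j$ reaches $s$ draws, its index stays below $\lambda$, while another arm's index stays above $\lambda$. Hence $L\ge2(n-s)/\sqrt s>n^\gamma$. Let $\eta\to0$. ∎

**Conclusions** For $1/2<\gamma<1$, and up to $n^{o(1)}$ factors in the last column, we have proved the following.

| Strategy | Limit of $B/(A\log^2n)$ | $\tau(n^\gamma)$ |
|---|---|---|
| Any strategy with $B\sim B^*$ | $1$ | at least $n^{1-2\gamma}$ |
| FH-Gittins | not determined here | at least $n^{1-2\gamma}$ |
| Index rule of Theorem 3(c) | $3/2$, optimal for this tail | at most $n^{-\gamma}$ |
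| Bayes-UCB | $2$ | $n^{-\gamma}$ |

The worst-case tail of FH-Gittins is thus polynomially heavier than that of Bayes-UCB, in line with the observation in [7]. No asymptotically Bayes-optimal strategy can avoid this. Exactly half of the excess Bayes risk of Bayes-UCB can be removed while keeping its tail exponents. The exploration rate that achieves this, $\log(n/\sqrt s)$, lies midway between $\log n$ and $\log(n/s)$, the fixed-horizon forms of the two rates compared in [7].

These results are asymptotic and keep $K$ fixed. Theorem 1 also covers confidence levels $\delta\to0$ with $\delta>1/\log n$, but we have not proved that it is sharp in that range.
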